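\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Compute-Optimal Group Sizes for GRPO:\\ The Order of the Prompts Sets the Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing theory selects the group size in group relative policy optimisation (GRPO) by minimising the mean squared error of a single policy gradient. The resulting optimum does not depend on the training budget. We study instead the expected reward of the trained policy when a finite set of prompts is reused. We expand this reward with a dimension-free remainder, for any smooth policy class and any prescribed order of the prompts, without assuming concavity. For runs that converge, the expansion gives the optimal group size with exact constants. Let $n$ be the number of completions per prompt per unit of accumulated step size. The optimum is constant in $n$ under sampling with replacement, but grows as $n^{1/3}$ under a single shuffle and as $n^{1/2}$ under reshuffling. We then introduce a \emph{spiral order}, built from a shifted planar lattice, under which the noise due to ordering is exponentially small. It supports groups of size $n/\log n$ and reduces the avoidable loss to order $(\log n)/n$. We prove that no order chosen independently of the data achieves a better rate uniformly over the curvature of the objective.
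\end{abstract}

\section{Introduction}\label{sec:intro}

Group relative policy optimisation \citep[GRPO,][]{shao2024} is a standard method for teaching large language models to reason. Each iteration takes $B$ prompts, generates a group of $G$ completions for each, and compares every completion with the others in its group. Since generation is expensive, the product $N=BG$ is limited, and one must decide how to split it.

The current theoretical answer is the \emph{GRPO scaling law}. \citet{zhou2026} showed that the policy gradient estimator is a U-statistic. In the form given by \citet{gong2026}, its mean squared error (MSE) and the minimising group size are
\begin{equation}\label{eq:old}
\mathrm{MSE}=\frac1N\Big(c_1G+c_2+\frac{c_3}{G-1}\Big),\qquad G^*=1+\sqrt{c_3/c_1},
\end{equation}
where $c_1$ measures variation between prompts and $c_2,c_3$ measure variation within a prompt. \citet{zhou2026} connect this MSE to the trained policy through an upper bound, and call the optimum universal because it is free of the budget. \citet{gong2026} develop a pessimistic estimator of $G^*$, and leave the allocation of the budget over a whole run as an open problem.

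Both works assume that prompts are drawn with replacement. \citet{gong2026} justify this by noting that the finite population correction for one minibatch is close to one. However, a training run passes through the same prompts repeatedly. One of their experiments, for example, spends 96 completions on each of 800 prompts. The errors of different minibatches are then negatively correlated, and the MSE of one gradient cannot detect this. Moreover, \citet{cheng2026} find empirically that larger budgets favour larger groups.

This paper determines the group size that maximises the expected reward of the \emph{final policy}. Table~\ref{tab:main} summarises the answer for runs that converge. The budget enters through $n$, the number of completions per prompt divided by the sum of the step sizes.

\begin{table}[t]
\centering
\caption{The scaling law under four prompt orders. The factor $\rho$ multiplies the between-prompt term in a direction of curvature $\lambda$, with $x=\lambda G/n$. The last column is the smallest avoidable loss, in the units of the bracket in \eqref{eq:old}. Theorem~\ref{thm:opt} gives the constants.}\label{tab:main}
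\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
\toprule
Order & $\rho(x)$ & As $x\to0$ & Optimal $G$ & Loss\\
\midrule
With replacement & $1$ & $1$ & constant & constant\\
Single shuffle & $\coth(x/2)-2/x$ & $x/6$ & $n^{1/3}$ & $n^{-1/3}$\\
Reshuffling & $1-(2/x)\tanh(x/2)$ & $x^2/12$ & $n^{1/2}$ & $n^{-1/2}$\\
Spiral & $(2/x)\sum_{l\in\mathbb Z^2\setminus\{0\}}e^{-2\pi\|l\|^2/x}$ & $(8/x)e^{-2\pi/x}$ & $n/\log n$ & $(\log n)/n$\\
\bottomrule
\end{tabular}
\end{table}

There are three main results.
\begin{enumerate}
\item \textbf{A scaling law for the trained policy.} Theorem~\ref{thm:general} expands the expected final reward for an arbitrary order. It is a finite-sample result, and needs neither concavity nor a bound on the dimension. When training converges, the expansion takes the form of \eqref{eq:old}, with $c_1$ multiplied by a factor that depends on the order (Theorem~\ref{thm:law}).
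\item \textbf{The optimal group size grows with the budget.} Under reshuffling, it grows as $\sqrt n$ (Theorem~\ref{thm:opt}). Up to logarithms, the group size and the number of epochs should therefore be increased in equal proportion.
\item \textbf{An optimal order.} The spiral order makes the factor exponentially small, without using any information about the prompts or the model. Its rate is the best possible among all data-independent orders (Theorem~\ref{thm:lower}).
\end{enumerate}

The benefit of shuffling is well known for ordinary stochastic gradient methods \citep{gurbuzbalaban2021,mishchenko2020}. The reshuffling factor in Table~\ref{tab:main} appears in the steady-state analysis of strongly convex problems by \citet{ying2019}, and the powers $x$ and $x^2$ correspond to the rates of \citet{safran2020}. Reversing every second epoch gives a higher power on quadratics \citep{rajput2022}, and orders computed from the gradients can also improve on shuffling \citep{lu2022}. Bounds that combine shuffling with a second level of noise appear in federated learning \citep{li2023}. For GRPO, a recent study of critical batch sizes analyses the improvement from a single update \citep{critical2026}. To our knowledge, the group size laws below, the exponentially accurate data-independent order and the matching lower bound are new.

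\section{Background and Problem Setup}\label{sec:setup}

\subsection{The GRPO Gradient}

A policy $\pi_\theta$, $\theta\in\mathbb R^d$, maps a prompt $x$ to a random completion $Y$ with reward $Z$ and score $S=\nabla_\theta\log\pi_\theta(Y|x)$. Let $V(x;\theta)=\E(Z|x)$ and $g(x;\theta)=\nabla_\theta V(x;\theta)$. For $X$ drawn from a prompt distribution $\mathcal D$, put
\[
J(\theta)=\E V(X;\theta),\qquad g(\theta)=\nabla J(\theta),\qquad \xi(x;\theta)=g(x;\theta)-g(\theta).
\]
As in \citet{gong2026}, we use the leave-one-out estimator \citep{ahmadian2024}. From $G\ge2$ independent completions it computes
\begin{equation}\label{eq:ustat}
\widehat g_G(x;\theta)=\frac1G\sum_{j=1}^GS_j(Z_j-\bar Z_{-j})=\binom G2^{-1}\sum_{j<k}\frac12(S_j-S_k)(Z_j-Z_k).
\end{equation}
It is unbiased for $g(x;\theta)$. Their Hoeffding decomposition has first-order terms $S_j(Z_j-V)-g(x;\theta)$ and second-order terms $-\{S_j(Z_k-V)+S_k(Z_j-V)\}/2$, all uncorrelated given $x$. Hence
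\begin{equation}\label{eq:cov}
\Cov\{\widehat g_G(x;\theta)\,|\,x\}=\frac{\Sigma_2(x;\theta)}G+\frac{\Sigma_3(x;\theta)}{G(G-1)},
\end{equation}
where
\[
\Sigma_2(x;\theta)=\Cov\{S(Z-V)\,|\,x\},\qquad \Sigma_3(x;\theta)=\Var(Z|x)\,\E(SS^\top|x)+g(x;\theta)g(x;\theta)^\top.
\]
Let $\Sigma_1(\theta)=\Cov\{g(X;\theta)\}$ and $\Sigma_l(\theta)=\E\Sigma_l(X;\theta)$ for $l=2,3$. The components in \eqref{eq:old} are $c_l(\theta)=\tr\Sigma_l(\theta)$.

\subsection{Training with a Finite Set of Prompts}

The training prompts $X_1,\dots,X_m$ are independent draws from $\mathcal D$. An \emph{order} is a sequence of minibatches $\cB_1,\dots,\cB_T$, each a list of $B$ indices from $\{1,\dots,m\}$ with repetition allowed. It may be random, but is independent of the prompts and is fixed before training. From a fixed $\theta_0$, the algorithm iterates
\begin{equation}\label{eq:grpo}
\theta_t=\theta_{t-1}+\frac\eta B\sum_{i\in\cB_t}\widehat g_G(X_i;\theta_{t-1}),\qquad t=1,\dots,T,
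\end{equation}
with fresh completions at every visit.

Under sampling \emph{with replacement}, all indices are independent and uniform. In an \emph{epoch order}, $B$ divides $m$ and each block of $m/B$ iterations visits every prompt once. The run ends with a complete block. A \emph{single shuffle} uses the same random permutation in every epoch, whereas \emph{reshuffling} draws a new one each time.

Four quantities describe a run:
\[
\Lambda=\eta T,\qquad E=\frac{BT}m,\qquad n=\frac N{\eta m},\qquad \tau=\frac{\eta m}B=\frac Gn.
\]
Here $\Lambda$ is the accumulated step size, $E$ is the number of epochs, and $\tau=\Lambda/E$ is the step size accumulated in one epoch. Each prompt receives $n\Lambda$ completions on average.

When comparing group sizes, we hold $m$, $N$, $T$ and $\eta$ fixed. The noiseless run
\[
\bar\theta_0=\theta_0,\qquad \bar\theta_t=\bar\theta_{t-1}+\eta g(\bar\theta_{t-1})
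\]
is then the same for every $G$ and every order. Maximising $\E J(\theta_T)$ is thus equivalent to minimising the normalised loss
\begin{equation}\label{eq:loss}
\cL(G)=\frac{4N}\eta\big\{J(\bar\theta_T)-\E J(\theta_T)\big\}.
\end{equation}

\section{A Scaling Law for the Trained Policy}\label{sec:law}

\subsection{A Finite-Sample Expansion}

\begin{assumption}[Smoothness]\label{as:smooth}
For some $M<\infty$, we have $|Z|\le M$, and the derivatives of $\theta\mapsto\log\pi_\theta(y|x)$ of orders one to five have operator norm at most $M$.
\end{assumption}

Log-linear policies with bounded features and bounded rewards satisfy this condition in any dimension.

Let $W_t(\theta)$ be the final reward of a noiseless run that is at $\theta$ after iteration $t$. That is, $W_T=J$ and $W_{t-1}(\theta)=W_t\{\theta+\eta g(\theta)\}$. We write $\nabla W_t$ and $\nabla^2W_t$ for its derivatives at $\bar\theta_t$. Let $\Phi_{t,s}$ be the Jacobian of the noiseless map from iteration $s$ to iteration $t\ge s$, evaluated at $\bar\theta_s$. Put $\xi_t=\xi(X;\bar\theta_{t-1})$ and $\nabla\xi_t=\nabla_\theta\xi(X;\bar\theta_{t-1})$. Define
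\[
A_l=-2\eta\sum_{t=1}^T\tr\{\nabla^2W_t\,\Sigma_l(\bar\theta_{t-1})\},\qquad
A_\nabla=\eta\sum_{t=1}^T\langle\nabla W_t,\nabla c_1(\bar\theta_{t-1})\rangle,
\]
and let $\kappa$ be the symmetric array given, for $s\le t$, by
\begin{equation}\label{eq:kappa}
\kappa_{st}=-\E\Big[\xi_t^\top\nabla^2W_t\,\Phi_{t,s}\xi_s+\mathbf 1\{s<t\}\,\nabla W_t^\top\nabla\xi_t\,\Phi_{t-1,s}\xi_s\Big].
\end{equation}
None of these quantities depends on $G$ or on the order. The order enters through the weights
\[
a_{it}=\frac\eta B\times(\text{number of occurrences of $i$ in $\cB_t$}),\qquad a_i=\sum_{t=1}^Ta_{it}.
\]

\begin{theorem}[Expected reward of the final policy]\label{thm:general}
Suppose Assumption~\ref{as:smooth} holds and $\eta\le\eta_0$, where $\eta_0\in(0,1]$ depends only on $M$. Fix an order. The constants below depend only on $M$ and $\Lambda$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:expansion}
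J(\bar\theta_T)-\E J(\theta_T)=\frac\eta{4N}\Big(A_2+\frac{A_3}{G-1}\Big)+\frac12\sum_{i=1}^m\sum_{s,t=1}^Ta_{is}a_{it}\kappa_{st}+\mathrm{Rem},
\end{equation}
where $|\mathrm{Rem}|\le C\{\sum_ia_i^3+(\sum_ia_i^2)^2+(\eta/N)^{3/2}\}$.
\item[(b)] For an epoch order with integer $E$, the second term in \eqref{eq:expansion} equals
\[
Q+\frac\eta{4N}\,G\,\{A_\nabla+O(\tau)\},
\]
where $Q$ depends neither on $G$ nor on the order.
\item[(c)] The expected training reward $\E\{m^{-1}\sum_iV(X_i;\theta_T)\}$ differs from $\E J(\theta_T)$ by a term that depends neither on $G$ nor on the order, up to an error bounded as in (a) plus $Cm^{-2}$.
\end{enumerate}
\end{theorem}

For an epoch order with integer $E$, we have $a_i=\Lambda/m$, so the remainder is $O\{m^{-2}+(NT)^{-3/2}\}$. The two main terms are of order $(NT)^{-1}$ and $m^{-1}$. We make three observations.
\begin{enumerate}
\item If no prompt is used twice, the second term in \eqref{eq:expansion} is $\eta GA_1/(4N)$. We recover the form of \eqref{eq:old}, with $A_l$ in place of $c_l$.
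\item If training proceeds in many epochs, the coefficient of $G$ is no longer $A_1$. By part (b), it is $A_\nabla$, which involves the \emph{gradient} of the between-prompt variance and not its level. This is the implicit penalty identified by \citet{smith2021} for shuffled gradient descent. It can have either sign, and it vanishes as the run converges.
\item By part (c), the same trade-off applies to the training reward, which is the objective considered by \citet{gong2026}.
\end{enumerate}

\subsection{The Law for Converged Runs}

\begin{assumption}[Convergence]\label{as:conv}
The solution of $\vartheta'=g(\vartheta)$ with $\vartheta(0)=\theta_0$ converges exponentially fast to a local maximiser $\theta^*$ of $J$.
\end{assumption}

The matrix $H=-\nabla^2J(\theta^*)$ may be singular, as in an overparameterised model. Let $\lambda_1,\dots,\lambda_q$ be its positive eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_q$. From now on, $\Sigma_l$ without an argument means $\Sigma_l(\theta^*)$. Put
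\[
c_{1j}=v_j^\top\Sigma_1v_j,\qquad c_l^+=\sum_{j=1}^qv_j^\top\Sigma_lv_j.
\]
Since $\Sigma_3\succeq\Sigma_1$, we have $c_3^+\ge c_1^+$.

We describe an order by what happens to a typical prompt. The \emph{age} of a visit in iteration $t$ is $(T-t)B/m$, the number of epochs that remain. Let $\Pi_m$ be the multiset of ages of the visits to a uniformly chosen prompt.

\begin{assumption}[Asymptotic regime]\label{as:regime}
We let $m\to\infty$ and $B/m\to0$, with $G$, $\tau$ and $E\ge1$ fixed. The number of points in $\Pi_m$ has bounded fourth moment, and $\Pi_m$ converges in law to $\Pi\cap[0,E]$. Here $\Pi$ is a point process on $[0,\infty)$ with unit intensity and $\E\{\Pi([0,p])^2\}\le C_0p^2$ for $p\ge1$.
\end{assumption}

Sampling with replacement gives a Poisson process. A single shuffle gives $\{k+U:k\ge0\}$, and reshuffling gives $\{k+U_k:k\ge0\}$, where $k$ runs over the integers and $U,U_0,U_1,\dots$ are independent and uniform on $[0,1]$. Define the \emph{order factor}
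\begin{equation}\label{eq:rho}
\rho(x)=2x\Var\Big(\sum_{p\in\Pi}e^{-xp}\Big),\qquad x>0.
\end{equation}

\begin{theorem}[Scaling law for the trained policy]\label{thm:law}
Under Assumptions~\ref{as:smooth}--\ref{as:regime},
\[
\limsup_{m\to\infty}\Big|\cL(G)-2n\sum_{j=1}^q\frac{c_{1j}}{\lambda_j}-c_2^+-\cE(G)\Big|\le C(1+n)e^{-c\Lambda},
\]
where
\begin{equation}\label{eq:new}
\cE(G)=\frac{c_3^+}{G-1}+G\sum_{j=1}^qc_{1j}\,\rho\Big(\frac{\lambda_jG}n\Big).
\end{equation}
The constants $c,C>0$ do not depend on $G$, $n$ or $\Lambda$, and depend on the order only through $C_0$.
\end{theorem}

The first two terms are the price of having finitely many prompts and finitely many completions. Neither the group size nor the order changes them. We call $\cE(G)$ the \emph{avoidable loss}.

If $\Lambda$ is a sufficiently large multiple of $\log n$, the error in Theorem~\ref{thm:law} is $O(n^{-2})$, which is negligible in all the comparisons below. With this choice, $n$ is the number of completions per prompt up to a logarithmic factor.

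The law \eqref{eq:new} differs from \eqref{eq:old} in two ways.
\begin{enumerate}
\item \textbf{The order matters.} In direction $v_j$, a visit of age $p$ affects the final policy with weight $e^{-\lambda_j\tau p}$. If every prompt has the same total weight, the ordering contributes no noise. The factor $\rho$ measures how unequal these totals are.
\item \textbf{Flat directions do not matter.} To see the consequence, append $D$ independent fair coin flips to each completion, each with its own logit parameter, and let the reward ignore them. The dynamics of the original parameters and the value of $c_1$ are unchanged, while $c_3$ increases by $(D/4)\E\Var(Z|X)$. Thus $G^*$ in \eqref{eq:old} can be made arbitrarily large. So can $\cE(G^*)$, under each of the orders in Table~\ref{tab:main}.
\end{enumerate}

\section{The Spiral Order and the Optimal Group Size}\label{sec:spiral}

By \eqref{eq:rho}, we want a point process of unit intensity for which $\sum_pe^{-xp}$ is nearly deterministic. Equally spaced visits are poorly suited to this, because the weight $e^{-xp}$ is cut off abruptly at $p=0$.

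The cut-off disappears after a change of variables. The map $z\mapsto\pi\|z\|^2$ sends area in the plane to length on the half-line, and turns $e^{-xp}$ into a Gaussian. A shifted lattice integrates a wide Gaussian with exponential accuracy. This suggests the process
\begin{equation}\label{eq:spiral}
\Pi=\{\pi\|k+U\|^2:k\in\mathbb Z^2\},\qquad U\sim\mathrm{Uniform}([0,1]^2).
\end{equation}
Randomly shifted lattices were studied by \citet{kendall1948} for counting lattice points. Algorithm~\ref{alg:spiral} turns \eqref{eq:spiral} into an order: it gives each prompt its own lattice and reads all the points along an inward spiral. It needs only $m$, $B$ and $T$.

\begin{algorithm}[t]
\caption{The spiral order.}\label{alg:spiral}
\begin{algorithmic}[1]
\Require Number of prompts $m$; batch size $B$; number of iterations $T$.
\State Draw $U_1,\dots,U_m$ independently and uniformly from $[0,1]^2$.
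\State Among all pairs $(i,k)\in\{1,\dots,m\}\times\mathbb Z^2$, keep the $BT$ pairs with the smallest $\|k+U_i\|$.
\State Sort these pairs by decreasing $\|k+U_i\|$ and record their indices $i$.
\State Cut the resulting list into consecutive minibatches $\cB_1,\dots,\cB_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Order factors]\label{lem:rho}
The four orders in Table~\ref{tab:main} satisfy the conditions on $\Pi_m$ and $\Pi$ in Assumption~\ref{as:regime}, with an absolute constant $C_0$. Their factors $\rho$ are those in the table.
\end{lemma}

At $x=1/2$, for example, the four factors are approximately $1$, $0.083$, $0.020$ and $0.000056$.

\begin{theorem}[Optimal group sizes]\label{thm:opt}
Suppose $c_1^+>0$. Let $G_n$ minimise $\cE(G)$ over real $G\ge2$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] With replacement, $G_n=1+(c_3^+/c_1^+)^{1/2}$ and $\cE(G_n)=c_1^++2(c_1^+c_3^+)^{1/2}$.
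\item[(b)] Under a single shuffle,
\[
G_n\sim\Big\{\frac{3c_3^+}{\tr(H\Sigma_1)}\Big\}^{1/3}n^{1/3},\qquad \cE(G_n)\sim\frac{3c_3^+}{2G_n}.
\]
\item[(c)] Under reshuffling,
\[
G_n\sim\Big\{\frac{4c_3^+}{\tr(H^2\Sigma_1)}\Big\}^{1/4}n^{1/2},\qquad \cE(G_n)\sim\frac{4c_3^+}{3G_n}.
\]
\item[(d)] Under the spiral order, with $\bar\lambda=\max\{\lambda_j:c_{1j}>0\}$,
\[
G_n\sim\frac{\pi n}{\bar\lambda\log n},\qquad \cE(G_n)\sim\frac{c_3^+}{G_n}.
\]
\end{enumerate}
\end{theorem}

Part (a) shows that $G^*$ in \eqref{eq:old} is optimal for the trained policy when prompts are drawn with replacement and $H$ is nonsingular. Under the other three orders, any group size that stays bounded leaves an avoidable loss bounded away from zero, whereas the optimal choice drives it to zero.

Part (c) has a simple form when $H=\lambda I$:
\[
G_n\sim\sqrt{2(G^*-1)\,n/\lambda}.
\]
Up to the factor $\sqrt2$, this is the geometric mean of $G^*-1$ and the number of completions that a prompt receives in one relaxation time $1/\lambda$.

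It remains to ask whether another order does better than the spiral. The next theorem allows the order to be tuned to $n$, to $G$ and to a known range of curvatures.

\begin{theorem}[Lower bound for all orders]\label{thm:lower}
Fix $0<\lambda_-<\lambda_+$. There are $c,C>0$, depending only on $\lambda_-$ and $\lambda_+$, with the following property. For every point process $\Pi$ on $[0,\infty)$ with unit intensity and every $\tau>0$, some $\lambda\in[\lambda_-,\lambda_+]$ satisfies
\begin{equation}\label{eq:lower}
\tau\rho(\lambda\tau)\ge ce^{-C/\tau}.
\end{equation}
Consequently, for every $n\ge2$, every $G\ge2$ and every such $\Pi$, there is $\lambda\in[\lambda_-,\lambda_+]$ such that
\[
\cE(G)\ge c\,c_1^+\,\frac{\log n}n\qquad\text{whenever }\lambda_1=\dots=\lambda_q=\lambda.
\]
\end{theorem}

Conversely, the spiral order with $G=\pi n/(\lambda_+\log n)$ has $\cE(G)=O\{c_3^+(\log n)/n\}$ whenever all the $\lambda_j$ lie in $[\lambda_-,\lambda_+]$. For fixed variance components, the minimax avoidable loss over all group sizes and all data-independent orders therefore has exact order $(\log n)/n$.

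\section{Discussion}\label{sec:discussion}

The term $c_1G$ in the GRPO scaling law has been regarded as the price of using large groups. When prompts are reused, this price depends on their order, and a suitable order removes nearly all of it. The same conclusion applies to ordinary stochastic gradient methods: the proofs remain valid if $\widehat g_G(x;\theta)$ is replaced by the exact gradient $g(x;\theta)$, with $\Sigma_2=\Sigma_3=0$. Our results have the following limitations.
\begin{enumerate}
\item Relative to $G=2$, a larger group can lower $\cE$ by at most $c_3^+$ under the four orders studied, and the two unavoidable terms in Theorem~\ref{thm:law} remain. The rates in Table~\ref{tab:main} concern the avoidable loss only. The cost of a group that is too large is unbounded.
\item The constants in Theorem~\ref{thm:general} are free of the dimension, but grow with $M$ and $\Lambda$. The closed-form laws take $m\to\infty$ first and require a converged run. We have not tested them on language models, and do not claim that ordering is the cause of the trend reported by \citet{cheng2026}.
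\item We treat the last iterate of \eqref{eq:grpo}, with a constant learning rate and a common group size. Theorem~\ref{thm:lower} does not cover iterate averaging, stored baselines, adaptive optimisers, or orders computed from the data.
\item The constants in Theorem~\ref{thm:opt} involve curvature-weighted variance ratios such as $c_3^+/\tr(H^2\Sigma_1)$. Their denominators may be small, so the pessimistic method of \citet{gong2026} is a natural starting point for estimating them.
\end{enumerate}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the main theorems}

The letters $c$ and $C$ stand for positive constants whose values can change between displays.

\subsection{Proof of Theorem~\ref{thm:general}}

The proof replaces the prompts one at a time, following Lindeberg's method \citep[see][]{chatterjee2006}. It handles the completions by the backward telescoping used for weak errors of numerical schemes \citep{talay1990}. In this subsection, constants depend only on $M$ and $\Lambda$.

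Differentiating under the expectation and using Assumption~\ref{as:smooth} shows that $g(x;\cdot)$ and its first four derivatives are bounded. The matrices $\Sigma_2(x;\cdot)$ and $\Sigma_3(x;\cdot)$, and their first two derivatives in unit directions, are finite sums of expectations of bounded rank-one matrices. They are therefore bounded in trace norm.

For $u\in[0,1]^m$, define $\theta_0(u)=\theta_0$ and
\begin{equation}\label{eq:interp}
\theta_t(u)=\theta_{t-1}(u)+\eta g\{\theta_{t-1}(u)\}+\sum_{i=1}^mu_ia_{it}\,\xi\{X_i;\theta_{t-1}(u)\}.
\end{equation}
At $u=\mathbf 0$, this is the noiseless run. Since $\sum_ia_{it}=\eta$, at $u=\mathbf 1$ it is \eqref{eq:grpo} with each $\widehat g_G(X_i;\cdot)$ replaced by $g(X_i;\cdot)$. Let $W_t^u(\theta)$ be the final value of $J$ when \eqref{eq:interp} is started from $\theta$ at iteration $t$. Put $F(u)=J\{\theta_T(u)\}$ and $\delta^2=\sum_ia_i^2$, and write $\partial_i=\partial/\partial u_i$.

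\begin{lemma}[Derivative bounds]\label{lem:deriv}
Consider a derivative of $\theta_t(u)$, $F(u)$ or $W_t^u(\theta)$ of total order between one and four, taken with respect to $u_{i_1},\dots,u_{i_k}$ and, for $W_t^u$, unit directions in $\theta$. Its norm is at most $Ca_{i_1}\cdots a_{i_k}$.
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:interp}, started from any point and any iteration. The derivative $\Delta_t$ of the iterate satisfies $\|\Delta_t\|\le(1+C\eta)\|\Delta_{t-1}\|+f_t$, where $f_t$ collects products of derivatives of lower order. The right-hand side of \eqref{eq:interp} is affine in $u$ for a fixed iterate. Thus each product in $f_t$ carries either a factor $\eta$, or a factor $a_{it}$ in place of one differentiation with respect to $u_i$. Summing over $t$ turns these factors into at most $\Lambda$ and $a_i$. Induction on the order and the discrete Gronwall inequality give the bound for the iterates. The chain rule gives it for $F$ and $W_t^u$.
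\end{proof}

\begin{lemma}[Replacement]\label{lem:replace}
Let $I\subseteq\{1,\dots,m\}$ and let $f$ be a random function of $(u_j)_{j\in I}$. Suppose that, for all $j\in I$, we have $|\partial_j^2f|\le ba_j^2$ everywhere and $\E\partial_jf(u)=0$ whenever $u_j=0$. Then $|\E f(\mathbf 1)-\E f(\mathbf 0)|\le b\delta^2/2$.
\end{lemma}

\begin{proof}
Change the coordinates from $0$ to $1$ one at a time, and apply Taylor's theorem to each change.
\end{proof}

The mean-zero condition holds in every application below for the same reason. At $u_j=0$, the recursion \eqref{eq:interp} does not involve $X_j$. The derivative in $u_j$ is then linear in $\xi(X_j;\cdot)$ and its derivatives, with coefficients and evaluation points that are independent of $X_j$. Finally, $\E\xi(X_j;\theta)=0$ for all $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
\textbf{(i) Effect of the prompts.} Let $u^{(i)}$ have ones in its first $i-1$ coordinates and zeros elsewhere. Since $\E\partial_iF(u^{(i)})=0$, Taylor's theorem and Lemma~\ref{lem:deriv} give
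\[
\E F(\mathbf 1)-F(\mathbf 0)=\sum_{i=1}^m\Big\{\frac12\E\partial_i^2F(u^{(i)})+O(a_i^3)\Big\}.
\]
Apply Lemma~\ref{lem:replace} to $\partial_i^2F$, with $I=\{1,\dots,i-1\}$ and $b=Ca_i^2$. This replaces $u^{(i)}$ by $\mathbf 0$ at a cost of $O(a_i^2\delta^2)$.

To compute $\partial_i^2F(\mathbf 0)$, regard the coefficients $u_ia_{it}$, $t=1,\dots,T$, as separate variables. The second derivative in the $t$th variable is $\xi_t^\top\nabla^2W_t\xi_t$, with $X=X_i$. When the variables with index at least $t$ vanish, the first derivative in the $t$th variable is $\nabla W_t(\theta_t)^\top\xi(X_i;\theta_{t-1})$. For $s<t$, the $s$th variable moves $\theta_t$ in direction $\Phi_{t,s}\xi_s$ and $\theta_{t-1}$ in direction $\Phi_{t-1,s}\xi_s$. The mixed derivative is therefore the bracket in \eqref{eq:kappa}. Hence
\begin{equation}\label{eq:prompts}
J(\bar\theta_T)-\E F(\mathbf 1)=\frac12\sum_i\sum_{s,t}a_{is}a_{it}\kappa_{st}+O\Big(\sum_ia_i^3+\delta^4\Big).
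\end{equation}

\smallskip\noindent\textbf{(ii) Effect of the completions.} Write the actual iterate as $\theta_t=y_t+\varepsilon_t$, where
\[
y_t=\theta_{t-1}+\frac\eta B\sum_{i\in\cB_t}g(X_i;\theta_{t-1}).
\]
Put $\Sigma(x;\theta)=\Sigma_2(x;\theta)+\Sigma_3(x;\theta)/(G-1)$. Given all the prompts and the earlier completions, $\varepsilon_t$ has mean zero and, by \eqref{eq:cov}, covariance
\[
\frac{\eta^2}{BN}\sum_{i\in\cB_t}\Sigma(X_i;\theta_{t-1}).
\]
The U-statistic \eqref{eq:ustat} is an average, over pairings of the completions, of means of $\lfloor G/2\rfloor$ independent bounded kernels. So $\varepsilon_t/\eta$ is an average of means of $B\lfloor G/2\rfloor\ge N/3$ independent, centred, bounded vectors. Jensen's inequality and expansion of the fourth power give $\E\|\varepsilon_t\|^4\le C\eta^4/N^2$. The Gronwall and Doob inequalities then give
\begin{equation}\label{eq:close}
\E\max_t\|\theta_t-\theta_t(\mathbf 1)\|^2\le C\,\E\max_t\Big\|\sum_{s\le t}\varepsilon_s\Big\|^2\le C\eta/N.
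\end{equation}

Since $W_{t-1}^{\mathbf 1}(\theta_{t-1})=W_t^{\mathbf 1}(y_t)$, telescoping and Taylor's theorem yield
\begin{align*}
\E J(\theta_T)-\E F(\mathbf 1)&=\sum_t\E\{W_t^{\mathbf 1}(y_t+\varepsilon_t)-W_t^{\mathbf 1}(y_t)\}\\
&=\frac{\eta^2}{2BN}\sum_t\sum_{i\in\cB_t}\E\tr\{\nabla^2W_t^{\mathbf 1}(y_t)\Sigma(X_i;\theta_{t-1})\}+O(\eta^2N^{-3/2}).
\end{align*}
Define
\[
f_{it}(u)=\tr\big[\nabla^2W_t^u\{\theta_t(u)\}\,\Sigma\{X_i;\theta_{t-1}(u)\}\big].
\]
By \eqref{eq:close}, replacing each trace above by $f_{it}(\mathbf 1)$ changes the total by $O\{(\eta/N)^{3/2}\}$. By Lemma~\ref{lem:deriv}, setting $u_i=0$ changes $f_{it}$ by $O(a_i)$. By Lemma~\ref{lem:replace}, setting the other coordinates to zero then changes its expectation by $O(\delta^2)$. The total cost of these two changes is at most
\[
\frac{C\eta}N\sum_{i,t}a_{it}(a_i+\delta^2)\le\frac{C\eta\delta^2}N\le C\{\delta^4+(\eta/N)^{3/2}\}.
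\]
By the definition of $A_2$ and $A_3$,
\[
\frac{\eta^2}{2BN}\sum_t\sum_{i\in\cB_t}\E f_{it}(\mathbf 0)=-\frac\eta{4N}\Big(A_2+\frac{A_3}{G-1}\Big).
\]
Together with \eqref{eq:prompts}, this proves \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Choose $\eta_0$ so that $\eta\|\nabla g\|\le1/2$. The Jacobians then have bounded inverses. Put
\[
\alpha_t=-\Phi_{t,0}^\top\nabla^2W_t\,\xi_t-\Phi_{t-1,0}^\top\nabla\xi_t\,\nabla W_t,\qquad \beta_t=\Phi_{t,0}^{-1}\xi_t.
\]
Both sequences are bounded and have increments $O(\eta)$. Let $\widetilde\kappa$ be the symmetric array with $\widetilde\kappa_{st}=\E\langle\alpha_t,\beta_s\rangle$ for $s\le t$. The matrix $\nabla\xi_t$ is symmetric, so $\widetilde\kappa=\kappa$ off the diagonal. Since $\nabla c_1=2\E(\nabla\xi\,\xi)$, on the diagonal we have
\[
\kappa_{tt}-\widetilde\kappa_{tt}=\tfrac12\langle\nabla W_t,\nabla c_1(\bar\theta_{t-1})\rangle+O(\eta).
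\]
For an epoch order, $\sum_ia_{it}^2=\eta^2G/N$ and $\eta\le\tau$. The diagonal difference therefore contributes $\eta G\{A_\nabla+O(\tau)\}/(4N)$ to the second term in \eqref{eq:expansion}.

Next, let $b_{it}=a_{it}-\eta/m$. Since $\sum_ib_{it}=0$,
\[
\frac12\sum_i\sum_{s,t}a_{is}a_{it}\widetilde\kappa_{st}=Q+\frac12\sum_i\sum_{s,t}b_{is}b_{it}\widetilde\kappa_{st},\qquad Q=\frac{\eta^2}{2m}\sum_{s,t}\widetilde\kappa_{st}.
\]
Each prompt is visited once per epoch. So the partial sums of $b_{it}$ over $t$ are at most $\tau/m$ in absolute value, and the full sum is zero. The mixed differences
\[
\widetilde\kappa_{s+1,t+1}-\widetilde\kappa_{s+1,t}-\widetilde\kappa_{s,t+1}+\widetilde\kappa_{s,t}
\]
are $O(\eta^2)$ for $s\ne t$ and $O(\eta)$ for $s=t$, so their absolute values sum to $O(1)$. Summation by parts in both indices bounds the sum involving $b$ by $Cm(\tau/m)^2=C\tau\eta G/N$. This proves (b).
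\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Repeat the proof of (a) with the terminal function $J$ replaced by
\[
J(\theta)+\frac1m\sum_iu_i\{V(X_i;\theta)-J(\theta)\}.
\]
At $u=\mathbf 1$ this is the training reward. The mean-zero property is preserved, and Lemma~\ref{lem:deriv} holds with $a_i+1/m$ in place of $a_i$. The only new main term arises in $\partial_i^2F(\mathbf 0)/2$, and equals $m^{-1}\langle\xi(X_i;\bar\theta_T),\partial_i\theta_T(\mathbf 0)\rangle$. Since $\sum_ia_{it}=\eta$, its expectation sums over $i$ to
\[
\frac\eta m\sum_t\E\langle\xi(X;\bar\theta_T),\Phi_{T,t}\xi_t\rangle,
\]
which depends neither on $G$ nor on the order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
Here $o(1)$ refers to $m\to\infty$ with $G$, $\tau$ and $E$ fixed. Constants in $O(\cdot)$ do not depend on $G$, $n$ or $\Lambda$. Powers of $\Lambda$ are absorbed into $e^{-c\Lambda}$ by decreasing $c$.

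\smallskip\noindent\textbf{(i) The remainder.} Apply Theorem~\ref{thm:general}(a) conditionally on the order. Each visit has weight $\eta/B=\tau/m$. The fourth-moment condition and the inequality $(\sum_ia_i^2)^2\le m\sum_ia_i^4$ show that $m^2\,\E\{\sum_ia_i^3+(\sum_ia_i^2)^2\}$ stays bounded. Since $N/\eta=mn$, the remainder contributes $o(1)$ to $\cL(G)$.

\smallskip\noindent\textbf{(ii) The coefficients.} As $\eta=\tau B/m\to0$, the noiseless iterates and their Jacobians converge uniformly on $[0,\Lambda]$ to those of the flow $\vartheta$. By Assumption~\ref{as:conv},
\[
\nabla^2J\{\vartheta(s)\}=-H+O(e^{-cs}),\qquad H\succeq0.
\]
The error is integrable in $s$, so the Jacobians of the flow are bounded uniformly in $\Lambda$. Also, $g(\bar\theta_T)=O(e^{-c\Lambda})+o(1)$. The chain rule gives $\nabla W_t=\Phi_{T,t}^\top g(\bar\theta_T)$ and
\[
\nabla^2W_t=\Phi_{T,t}^\top\nabla^2J(\bar\theta_T)\Phi_{T,t}+\eta\sum_{l>t}\Phi_{l-1,t}^\top\,\nabla^3J(\bar\theta_{l-1})[\nabla W_l]\,\Phi_{l-1,t}.
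\]
Consequently, uniformly in $t$,
\begin{equation}\label{eq:W}
\nabla W_t=O(e^{-c\Lambda})+o(1),\qquad \nabla^2W_t=-\Phi_{T,t}^\top H\Phi_{T,t}+O(e^{-c\Lambda})+o(1).
\end{equation}

Let $r_t=\eta(T-t)$ be the step size that remains after iteration $t$. If $r_t\le\Lambda/2$, then $\bar\theta_{t-1}=\theta^*+O(e^{-c\Lambda})+o(1)$, and Duhamel's formula gives
\[
\Phi_{T,t}=e^{-r_tH}+O(e^{-c\Lambda})+o(1).
\]
If $r_t>\Lambda/2$, factor $\Phi_{T,t}$ at the midpoint of the run. Since $\|H^{1/2}e^{-\Lambda H/2}\|=O(e^{-c\Lambda})$, both $H^{1/2}\Phi_{T,t}$ and $H^{1/2}e^{-r_tH}$ are $O(e^{-c\Lambda})+o(1)$. Combining the two cases with \eqref{eq:W}, we obtain
\begin{align}
\kappa_{st}&=\sum_j\lambda_jc_{1j}e^{-\lambda_j(r_s+r_t)}+O(e^{-c\Lambda})+o(1),\label{eq:kappalimit}\\
A_l&=2\sum_j\lambda_j\,v_j^\top\Sigma_lv_j\int_0^\Lambda e^{-2\lambda_jr}\,dr+O(e^{-c\Lambda})+o(1)=c_l^++O(e^{-c\Lambda})+o(1).\notag
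\end{align}

\smallskip\noindent\textbf{(iii) The term due to the order.} A visit of age $p$ has $r_t=\tau p$. By Assumption~\ref{as:regime}, $\E\{\tau\Pi([0,E])\}^2\le C_0\Lambda^2$, and the fourth-moment bound allows us to pass second moments to the limit. By \eqref{eq:kappalimit}, the second term in \eqref{eq:expansion} contributes
\[
2n\sum_j\lambda_jc_{1j}\,\E\Big(\tau\sum_{p\in\Pi\cap[0,E]}e^{-\lambda_j\tau p}\Big)^2+O(ne^{-c\Lambda})+o(1)
\]
to $\cL(G)$. The points beyond $E$ satisfy
\[
\Big\|\tau\sum_{p\in\Pi,\ p>E}e^{-\lambda_j\tau p}\Big\|_{L^2}\le\sqrt{C_0}\int_\Lambda^\infty\lambda_jre^{-\lambda_jr}\,dr=O(e^{-c\Lambda}),
\]
so they can be included at a cost of $O(ne^{-c\Lambda})$. Since $\Pi$ has unit intensity, the full sum $\tau\sum_{p\in\Pi}e^{-\lambda_j\tau p}$ has mean $1/\lambda_j$. By \eqref{eq:rho}, its variance is $\tau\rho(\lambda_j\tau)/(2\lambda_j)$. Using $n\tau=G$, the main contribution becomes
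\[
2n\sum_j\frac{c_{1j}}{\lambda_j}+G\sum_jc_{1j}\rho(\lambda_j\tau).
\]
Adding $A_2+A_3/(G-1)$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rho}}

\begin{proof}
\textbf{(i) With replacement.} Each of the $mE$ positions selects a given prompt independently with probability $1/m$. The number of visits has bounded moments, and the limit is the unit Poisson process. For this process, $\E\{\Pi([0,p])^2\}=p^2+p$ and $\Var(\sum_pe^{-xp})=1/(2x)$. Thus $\rho=1$.

\smallskip\noindent\textbf{(ii) Shuffled orders.} The position of a prompt within an epoch converges to a uniform variable. It is the same in all epochs under a single shuffle, and independent across epochs under reshuffling. In both cases, there are at most $p+1$ visits of age at most $p$. Let
\[
v=\Var(e^{-xU})=\frac{1-e^{-2x}}{2x}-\frac{(1-e^{-x})^2}{x^2}.
\]
The variance in \eqref{eq:rho} is $v/(1-e^{-x})^2$ for a single shuffle and $v/(1-e^{-2x})$ for reshuffling. Multiplication by $2x$ gives the stated formulas.

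\smallskip\noindent\textbf{(iii) The spiral order.} The expected number of points of $\mathbb Z^2+U$ in a disc of area $p$ is $p$. Thus \eqref{eq:spiral} has unit intensity. Comparing the disc with the unit squares centred at its lattice points shows that, for every $U$,
\[
(\sqrt p-\sqrt\pi)_+^2\le\Pi([0,p])\le(\sqrt p+\sqrt\pi)^2.
\]
The lower bound shows that all the values $\pi\|k+U_i\|^2$ kept by Algorithm~\ref{alg:spiral} are at most $(\sqrt E+\sqrt\pi)^2$. The upper bound then gives both moment conditions.

By the law of large numbers and monotonicity, $m^{-1}\#\{(i,k):\pi\|k+U_i\|^2\le p\}\to p$ locally uniformly in $p$. The age of a visit is its rank in increasing order divided by $m$, up to an error of at most $B/m$. Hence the age of the visit $(i,k)$ differs from $\pi\|k+U_i\|^2$ by a quantity that tends to zero uniformly, and $\Pi_m$ converges to $\Pi\cap[0,E]$.

Finally, Poisson summation gives
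\[
\sum_{k\in\mathbb Z^2}e^{-\pi x\|k+U\|^2}=\frac1x\sum_{l\in\mathbb Z^2}e^{-\pi\|l\|^2/x}e^{2\pi\mathrm i\langle l,U\rangle}.
\]
By Parseval's identity, the variance is $x^{-2}\sum_{l\ne0}e^{-2\pi\|l\|^2/x}$. This gives the formula for $\rho$. As $x\to0$, the four vectors of length one dominate the sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
Part (a) follows by minimising $c_3^+/(G-1)+c_1^+G$. The minimiser is at least two because $c_3^+\ge c_1^+$.

In the other cases, $\rho$ is continuous and positive on $(0,\infty)$ and tends to one at infinity. For the spiral order, the last fact follows by viewing the series as a Riemann sum. Evaluating $\cE$ at $G=n^{1/4}$ shows that $\cE(G_n)\to0$. Hence $G_n\to\infty$ and $G_n/n\to0$.

For (b) and (c), write $\rho(x)\sim bx^\alpha$, with $(b,\alpha)=(1/6,1)$ and $(1/12,2)$, respectively. Whenever $G\to\infty$ and $G/n\to0$,
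\[
\cE(G)=\{1+o(1)\}\Big\{\frac{c_3^+}G+\frac{b\tr(H^\alpha\Sigma_1)\,G^{\alpha+1}}{n^\alpha}\Big\}.
\]
Put
\[
\bar G=\Big\{\frac{c_3^+n^\alpha}{(\alpha+1)b\tr(H^\alpha\Sigma_1)}\Big\}^{1/(\alpha+2)},\qquad z=G/\bar G.
\]
The second brace equals $(c_3^+/\bar G)\{z^{-1}+z^{\alpha+1}/(\alpha+1)\}$. This function of $z$ diverges at zero and at infinity, and has its unique minimum at $z=1$. Therefore $G_n\sim\bar G$ and $\cE(G_n)\sim(\alpha+2)c_3^+/\{(\alpha+1)\bar G\}$.

For (d), let $w=\sum_{j:\lambda_j=\bar\lambda}c_{1j}>0$. Whenever $G/n\to0$, the second term in \eqref{eq:new} is asymptotic to
\[
\frac{8wn}{\bar\lambda}\exp\Big(-\frac{2\pi n}{\bar\lambda G}\Big).
\]
Put $\bar G=\pi n/(\bar\lambda\log n)$ and $z=G/\bar G$, so that this expression equals $(8w/\bar\lambda)n^{1-2/z}$. At $z=1$ it is $O(1/n)$, so $\cE(\bar G)\sim c_3^+/\bar G$. Fix $\epsilon\in(0,1)$. If $z\ge1+\epsilon$, the second term in \eqref{eq:new} is of larger order than $1/\bar G$. If $z\le1-\epsilon$, the first term is at least $c_3^+/\{(1-\epsilon)\bar G\}$. Hence $G_n\sim\bar G$ and $\cE(G_n)\sim c_3^+/\bar G$.
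\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We test the visit times against a nonnegative function concentrated near the end of the run. Testing with a nonnegative polynomial concentrated at an endpoint is the classical device behind Bernstein's lower bound for quadrature with equal weights. In this subsection, constants depend only on $\lambda_-$ and $\lambda_+$.

\begin{proof}
\textbf{(i) A variance inequality.} For an integrable $\varphi\ge0$, put $\nu(\varphi)=\tau\sum_{p\in\Pi}\varphi(\tau p)$. Unit intensity gives $\E\nu(\varphi)=\int_0^\infty\varphi$. Keeping only the diagonal terms of the square gives $\nu(\varphi)^2\ge\tau\nu(\varphi^2)$. Therefore
\begin{equation}\label{eq:varineq}
\Var\nu(\varphi)\ge\tau\int_0^\infty\varphi^2-\Big(\int_0^\infty\varphi\Big)^2.
\end{equation}

\smallskip\noindent\textbf{(ii) A concentrated sum of exponentials.} For an integer $k\ge1$, define $P$ on $[0,1]$ by
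\[
P(\cos^2\omega)=\frac{\sin\{(2k+1)\omega\}}{(2k+1)\sin\omega},\qquad 0\le\omega\le\pi/2.
\]
Then $P(y)=\mathcal U_{2k}(\sqrt y)/(2k+1)$, where $\mathcal U_j$ is the Chebyshev polynomial of the second kind. Thus $P$ is a polynomial of degree $k$. By the recurrence $\mathcal U_{j+1}(z)=2z\,\mathcal U_j(z)-\mathcal U_{j-1}(z)$, the absolute values of its coefficients sum to at most $3^{2k}$. Let
\[
\beta=\frac{\lambda_+-\lambda_-}{4k},\qquad \varphi(s)=e^{-\lambda_-s}P(e^{-\beta s})^4=\sum_{j=0}^{4k}\gamma_je^{-(\lambda_-+j\beta)s}.
\]
All the exponents $\lambda_-+j\beta$ lie in $[\lambda_-,\lambda_+]$, and $\sum_j|\gamma_j|\le3^{8k}$.

On $[0,1]$, we have $|P(y)|\le1$ and $P(y)^2\le\{k^2(1-y)\}^{-1}$. Since $1-e^{-\beta s}\ge\min(\beta s,1)/2$,
\[
P(e^{-\beta s})^4\le\min\Big\{1,\frac C{k^2s^2}\Big\}+\frac4{k^4}.
\]
It follows that $\int_0^\infty\varphi\le b_1/k$ for a constant $b_1$.

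For a bound in the other direction, write $e^{-\beta s}=\cos^2\omega$, so that $\omega\le2\sin\omega\le2\sqrt{\beta s}$. If $s\le c/k$ with $c$ small enough, then $(2k+1)\omega\le1$ and
\[
P(e^{-\beta s})\ge\frac{\sin\{(2k+1)\omega\}}{(2k+1)\omega}\ge\frac12.
\]
Hence $\int_0^\infty\varphi^2\ge b_0/k$ for a constant $b_0>0$.

\smallskip\noindent\textbf{(iii) The order factor.} Take $k=\lceil2b_1^2/(b_0\tau)\rceil$. By \eqref{eq:varineq},
\[
\Var\nu(\varphi)\ge\frac{b_0\tau}k-\frac{b_1^2}{k^2}\ge\frac{b_1^2}{k^2}.
\]
By the triangle inequality in $L^2$, some $\lambda=\lambda_-+j\beta$ satisfies
\[
\Var\Big(\tau\sum_{p\in\Pi}e^{-\lambda\tau p}\Big)\ge3^{-16k}\,\frac{b_1^2}{k^2}.
\]
The left-hand side is $\tau\rho(\lambda\tau)/(2\lambda)$, and $k\le1+C/\tau$. This proves \eqref{eq:lower}.

\smallskip\noindent\textbf{(iv) The avoidable loss.} Apply \eqref{eq:lower} with $\tau=G/n$, and suppose that all positive eigenvalues of $H$ equal the resulting $\lambda$. Since $c_3^+\ge c_1^+$,
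\[
\cE(G)\ge c_1^+\Big(\frac1{n\tau}+cne^{-C/\tau}\Big).
\]
If $C/\tau\ge\log n$, the first term in the bracket is at least $(\log n)/(Cn)$. Otherwise, the second term is at least $c\ge c(\log n)/n$. This completes the proof.
\end{proof}

\end{document}
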